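\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Dtil}{\widetilde D}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[A short proof of the local field law for the GS model]
{A Short Proof of the Limiting Law of Local Fields for the High-Temperature Ghatak-Sherrington Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Starting from the known moment bounds on the overlap and self-overlap, Chen and Fierro showed that in the high-temperature Ghatak-Sherrington model the cavity field is asymptotically Gaussian and the local field is asymptotically a random Gaussian mixture. For smooth test functions with derivatives of moderate growth, the $2k$-th moment of the error is $O(N^{-k})$. We give a short proof of both theorems from the same overlap bounds, with the same rate and in the same temperature range. Two applications of the Gaussian Poincar\'e inequality replace the interpolation expansion of order $2k+1$, and four derivatives of the test function suffice for every $k$.
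\end{abstract}

\maketitle

\section{Introduction and Main Results}

In a mean field spin glass such as the Sherrington-Kirkpatrick (SK) model \cite{SK75}, each spin feels the rest of the system through a single number, its local field. The law of this field under the Gibbs measure determines the magnetization of the spin, and at high temperature it explains the Onsager correction in the Thouless-Anderson-Palmer (TAP) equations \cite{TAP77}. It is usually studied through the cavity field, in which the couplings are independent of the Gibbs measure.

For the SK model at high temperature, Talagrand \cite[Theorem 1.7.11]{Tal11} proved a central limit theorem for the centered cavity field, with error $O(N^{-k})$ in the $2k$-th moment. He asked whether the centering could be removed \cite[Research Problem 1.7.12]{Tal11}. Chatterjee \cite{Cha10} identified the laws of the non-centered cavity field and of the local field by Stein's method, and W.-K.~Chen \cite{Che13} obtained the rate $N^{-k}$ for both by Gaussian interpolation. Wee and Tatikonda \cite{WT23} treated Gaussian projections of general measures with concentrated overlaps, for bounded Lipschitz test functions and at a rate that does not improve with $k$. Mordecki, Rahman and S\'aenz \cite{MRS26} studied single-spin marginals by a change of measure, also with a non-optimal rate.

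The Ghatak-Sherrington (GS) model \cite{GS77} has spins in $\{0,\pm1,\ldots,\pm S\}$, so its self-overlap fluctuates as well. At high temperature, Auffinger and C.~X.~Chen \cite{AC21} proved overlap concentration and the TAP equations, and Sheng and Wu \cite{SW24} determined the fluctuations of the overlaps. Y.~Chen and Fierro \cite{CF26} then adapted the method of \cite{Che13} to find the laws of the cavity and local fields. Their proof differentiates a $2k$-replica interpolation $2k+1$ times, tracks which terms vanish at the endpoint, and applies an integral expansion with singular kernels. A series of comparison lemmas then connects the system to one with $N-1$ spins at a slightly different temperature.

In this paper we prove the two theorems of \cite{CF26} without this expansion and without changing the temperature. We use only two replicas, whatever the value of $k$. The only result about the model that we quote is the overlap bound \eqref{eq:overlap}, which is part of the definition of the high-temperature range in \cite{CF26}.

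\subsection{Definitions}

Fix an integer $S\ge1$ and $D,h\in\R$. For $\beta>0$ and $\sigma\in\{0,\pm1,\ldots,\pm S\}^N$, let
\[
  H_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+D\sum_{i=1}^N\sigma_i^2+h\sum_{i=1}^N\sigma_i,
\]
where the $g_{ij}$ are independent standard Gaussian variables. We write $\la\cdot\ra$ for the average over independent samples $\sigma=\sigma^1,\sigma^2$ from the Gibbs measure, which is proportional to $e^{H_N}$, and $\E$ for the expectation over all Gaussian variables. The overlap and self-overlap are $R_{1,2}=\sigma^1\cdot\sigma^2/N$ and $R_{1,1}=|\sigma^1|^2/N$.

Let $Z$ be a standard Gaussian variable. Given $(p,q)$, put
\[
  v=p-q,\qquad \Dtil=D+\frac{\beta^2v}{2},\qquad
  \pi_m(y)=\frac{e^{\Dtil m^2+m(\beta y+h)}}{\sum_{n=-S}^Se^{\Dtil n^2+n(\beta y+h)}}\quad(|m|\le S).
\]
The replica symmetric equations are
\begin{equation}\label{eq:pq}
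  p=\E\sum_{m=-S}^Sm^2\pi_m(\sqrt q\,Z),\qquad
  q=\E\Big(\sum_{m=-S}^Sm\,\pi_m(\sqrt q\,Z)\Big)^2.
\end{equation}
Any solution satisfies $0\le q<p\le S^2$. Throughout, $\beta_0>0$ is any constant such that, for $\beta\le\beta_0$, the system \eqref{eq:pq} has a unique solution $(p,q)$ and, for every integer $k\ge1$,
\begin{equation}\label{eq:overlap}
  \E\la(R_{1,2}-q)^{2k}\ra+\E\la(R_{1,1}-p)^{2k}\ra\le\frac{C_k}{N^k},
\end{equation}
with $C_k$ independent of $N$ and $\beta$. For the existence of such a constant, see \cite[Proposition 1]{AC21} and \cite[Lemma 3.3]{SW24}. These are stated for $h\ge0$, and the symmetry $\sigma\mapsto-\sigma$ covers $h<0$. This is the convention of \cite{CF26}, except that we do not require $(p,q)$ to be Lipschitz in $\beta$.

A function $f:\R\to\R$ has \emph{moderate growth} if $\sup_y|f(y)|e^{-ay^2}<\infty$ for every $a>0$. We write $\varphi_{u,v}$ for the density of $N(u,v)$.

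\subsection{Main results}

Let $J$ be a standard Gaussian vector in $\R^N$, independent of $(g_{ij})$. The cavity field is $\ell=J\cdot\sigma/\sqrt N$.

\begin{theorem}[CLT of cavity field]\label{thm:cavity}
Let $k\ge1$ be an integer, and let $U\in C^4(\R)$ be such that $U,U',\ldots,U^{(4)}$ have moderate growth. For all $\beta\le\beta_0$ and all $N$,
\[
  \E\Big(\la U(\ell)\ra-\int_\R U(y)\varphi_{\la\ell\ra,\,p-q}(y)\,dy\Big)^{2k}\le\frac{C}{N^k},
\]
where $C$ depends only on $k,U,S,D,h,\beta_0$ and the constants in \eqref{eq:overlap}.
\end{theorem}

The local field at site $N$ and its Onsager-corrected mean are
\[
  l_N=\frac1{\sqrt N}\sum_{j<N}g_{jN}\sigma_j,\qquad
  \gamma_N=\la l_N\ra-\beta(p-q)\la\sigma_N\ra.
\]
Define the random Gaussian mixture
\[
  d\nu_N(y)=\sum_{m=-S}^S\pi_m(\gamma_N)\,\varphi_{\gamma_N+m\beta(p-q),\,p-q}(y)\,dy.
\]

\begin{theorem}[Limiting law of local field]\label{thm:local}
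Under the assumptions of Theorem~\ref{thm:cavity}, and with $C$ depending on the same quantities,
\[
  \E\Big(\la U(l_N)\ra-\int_\R U\,d\nu_N\Big)^{2k}\le\frac{C}{N^k}.
\]
\end{theorem}

These are Theorems 1.1 and 1.2 of \cite{CF26}, where $U$ is assumed to have derivatives of all orders, each of moderate growth.

\subsection{Structure of the paper}

Section~\ref{sec:cavity} treats the cavity field. We view the Gibbs average of a function of the \emph{centered} field as a function of $J$. Its mean, its mean gradient and its Hessian are all bounded by the overlap fluctuations, so two uses of the Poincar\'e inequality control it. The idea of applying second order concentration to random projections comes from Bobkov, Chistyakov and G\"otze \cite{BCG17,BCG20}, who work on the sphere; see also \cite{AW15} for the iteration of $L^s$ Poincar\'e inequalities. We then remove the centering by the one-dimensional Sobolev inequality. This is a standard way to substitute a random value for a parameter, used for instance in anticipating stochastic calculus \cite{Nua06}.

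Section~\ref{sec:local} treats the local field. Its outline (cavity identity, ratio estimate, Onsager correction) is that of \cite{Che13,CF26}, with two shortcuts. First, the cavity measure inherits overlap concentration around the \emph{same} pair $(p,q)$ from the full measure. Second, $\gamma_N$ is the Gibbs average of one function of $l_N$, so the Onsager correction is a special case of the ratio estimate. The integration by parts used there is a case of the Stein identity for Gaussian mixtures, as in \cite{Cha10}.

\section{Proof of Theorem~\ref{thm:cavity}}\label{sec:cavity}

We write $|\cdot|$ for the Euclidean norm of a vector or the Hilbert-Schmidt norm of a matrix, and $\|X\|_s=(\E|X|^s)^{1/s}$. Put
\[
  P_tf(y)=\E f(y+\sqrt t\,Z),\qquad
  [U]_a=\max_{0\le j\le4}\,\sup_{y\in\R}|U^{(j)}(y)|e^{-ay^2},\qquad
  c=\frac1{16S^2}.
\]
If $X$ is a centered Gaussian variable with variance at most $4S^2$, then
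\begin{equation}\label{eq:gauss}
  \E e^{cX^2}\le\sqrt2.
\end{equation}
Since $(y+X)^2\le2y^2+2X^2$, it follows that for $s\ge1$ and $0<a\le c/(2s)$,
\begin{equation}\label{eq:growth}
  \|U^{(j)}(y+X)\|_s\le2[U]_a\,e^{2ay^2},\qquad y\in\R,\quad 0\le j\le4.
\end{equation}

The first lemma is the $L^s$ Poincar\'e inequality of Maurey and Pisier \cite{Pis86}, applied twice. We include their argument.

\begin{lemma}\label{lem:poincare}
Let $J$ be a standard Gaussian vector in $\R^n$, let $s\ge2$, and put $\kappa=\frac\pi2\|Z\|_s$. If $f\in C^2(\R^n)$ and $f(J),\nabla f(J)\in L^s$, then
\[
  \|f(J)\|_s\le|\E f(J)|+\kappa\,|\E\nabla f(J)|+\kappa^2\|\nabla^2f(J)\|_s.
\]
\end{lemma}

\begin{proof}
For a fixed matrix $A$ with rows $A_i$, we have $\|AJ\|_s^2\le\sum_i\|(A_i\cdot J)^2\|_{s/2}=\|Z\|_s^2|A|^2$. Let $\widetilde J$ be an independent copy of $J$ and let $J_\theta=J\sin\theta+\widetilde J\cos\theta$. For each $\theta$, the vectors $J_\theta$ and $\partial_\theta J_\theta$ are independent and standard Gaussian. Hence, for a $C^1$ map $G:\R^n\to\R^d$ with $G(J)\in L^s$,
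\[
  \|G(J)-\E G(J)\|_s\le\|G(J)-G(\widetilde J)\|_s
  \le\int_0^{\pi/2}\|\nabla G(J_\theta)\,\partial_\theta J_\theta\|_s\,d\theta
  \le\kappa\|\nabla G(J)\|_s.
\]
Apply this to $G=f$ and then to $G=\nabla f$.
\end{proof}

The next statement concerns a deterministic measure. We will apply it to both the Gibbs measure and the cavity measure.

\begin{proposition}\label{prop:projection}
Let $\la\cdot\ra$ denote the average over independent samples $x=x^1,x^2$ from a fixed, finitely supported probability measure on $\{x\in\R^n:|x|\le S\}$. Let $0\le q\le p\le S^2$, and put $v=p-q$ and
\begin{equation}\label{eq:delta}
  \delta=\big\la(|x^1|^2-p)^2+(x^1\cdot x^2-q)^2\big\ra^{1/2}.
\end{equation}
Let $J$ be a standard Gaussian vector in $\R^n$, let $s\ge2$, and put $a=c/(16s)$. For every $U\in C^4(\R)$ with $[U]_a<\infty$,
\[
  \big\|\la U(J\cdot x)\ra-P_vU(J\cdot\la x\ra)\big\|_s\le C\,[U]_a\,\delta,
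\]
where $C$ depends only on $s$ and $S$.
\end{proposition}

\begin{proof}
Let $b=\la x\ra$ and $\dot x=x-b$, so that $\la\dot x\ra=0$ and $|\dot x|\le2S$. We have
\begin{align*}
  |\dot x|^2-v&=(|x|^2-p)-2(x\cdot b-q)+(|b|^2-q),\\
  \dot x^1\cdot\dot x^2&=(x^1\cdot x^2-q)-(x^1\cdot b-q)-(x^2\cdot b-q)+(|b|^2-q).
\end{align*}
Each bracket containing $b$ is an average of $x^1\cdot x^2-q$ over one or both samples. By Jensen's inequality and the triangle inequality,
\begin{equation}\label{eq:centered-overlap}
  \big\la\big||\dot x|^2-v\big|\big\ra\le4\delta,\qquad
  \la(\dot x^1\cdot\dot x^2)^2\ra^{1/2}\le4\delta.
\end{equation}
Define
\[
  F(y)=\la U(y+J\cdot\dot x)\ra-P_vU(y),\qquad r=J\cdot b.
\]
The quantity to be estimated is $\|F(r)\|_s$.

\smallskip
\emph{Step 1: deterministic $y$.} Fix $y$, put $M=2[U]_ae^{2ay^2}$, and let $\nabla$ act on $J$. By \eqref{eq:growth} and the heat equation $\partial_tP_tf=\frac12P_tf''$, the functions $t\mapsto P_tU(y)$ and $t\mapsto P_tU'(y)$ are $M$-Lipschitz on $[0,4S^2]$. Since $J\cdot\dot x\sim N(0,|\dot x|^2)$, \eqref{eq:centered-overlap} gives
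\begin{align*}
  |\E F(y)|&=\big|\big\la P_{|\dot x|^2}U(y)-P_vU(y)\big\ra\big|\le4M\delta,\\
  |\E\nabla F(y)|&=\big|\big\la\dot x\,\big(P_{|\dot x|^2}U'(y)-P_vU'(y)\big)\big\ra\big|\le8SM\delta.
\end{align*}
In the second line we used $\la\dot x\ra=0$ to insert the constant $P_vU'(y)$. The Hessian is $\nabla^2F(y)=\la\dot x\dot x^{\mathsf T}U''(y+J\cdot\dot x)\ra$, and therefore
\[
  |\nabla^2F(y)|^2=\big\la(\dot x^1\cdot\dot x^2)^2\,U''(y+J\cdot\dot x^1)\,U''(y+J\cdot\dot x^2)\big\ra.
\]
For fixed $x^1,x^2$, the product of the two factors $U''$ has $L^s$ norm at most $M^2$, by Cauchy-Schwarz and \eqref{eq:growth} with exponent $2s$. Taking $L^s$ norms and using \eqref{eq:centered-overlap}, we get $\|\nabla^2F(y)\|_{2s}\le4M\delta$. Lemma~\ref{lem:poincare} now yields $\|F(y)\|_{2s}\le CM\delta$.

This argument used three derivatives of $U$. The derivative $F'=\partial_yF$ has the same form as $F$ with $U'$ in place of $U$, so the argument applies to it too. Thus
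\begin{equation}\label{eq:fixed-y}
  \|F(y)\|_{2s}+\|F'(y)\|_{2s}\le C\,[U]_a\,\delta\,e^{2ay^2},\qquad y\in\R.
\end{equation}

\smallskip
\emph{Step 2: substituting $y=r$.} For every value of $J$, the fundamental theorem of calculus gives
\[
  |F(r)|\le\int_r^{r+1}\big(|F(y)|+|F'(y)|\big)\,dy
  \le\int_\R\mathbf 1_{\{|y-r|\le1\}}\big(|F(y)|+|F'(y)|\big)\,dy.
\]
By the Minkowski and Cauchy-Schwarz inequalities and \eqref{eq:fixed-y},
\[
  \|F(r)\|_s\le C\,[U]_a\,\delta\int_\R\Prob(|y-r|\le1)^{1/(2s)}\,e^{2ay^2}\,dy.
\]
If $|y-r|\le1$, then $r^2\ge y^2/2-1$. So \eqref{eq:gauss} and Markov's inequality give $\Prob(|y-r|\le1)^{1/(2s)}\le Ce^{-cy^2/(4s)}=Ce^{-4ay^2}$. The last integral is therefore bounded in terms of $s$ and $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cavity}]
For $x=\sigma/\sqrt N$ under the Gibbs measure, the quantity \eqref{eq:delta} is $\delta_N=\la(R_{1,1}-p)^2+(R_{1,2}-q)^2\ra^{1/2}$. By Jensen's inequality and \eqref{eq:overlap}, for each $s\ge2$,
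\begin{equation}\label{eq:deltaN}
  \|\delta_N\|_s\le CN^{-1/2}.
\end{equation}
Apply Proposition~\ref{prop:projection} with $s=2k$, conditionally on $(g_{ij})$. Raising the result to the power $2k$ and averaging over $(g_{ij})$ gives $\E(\la U(\ell)\ra-P_vU(\la\ell\ra))^{2k}\le C\,\E\delta_N^{2k}\le CN^{-k}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}\label{sec:local}

We may assume $N\ge2$, since $l_1=0$ and $\gamma_1$ is bounded. Call a function $f\in C^4(\R)$, which may depend on $\beta$, \emph{admissible} if $\sup_{\beta\le\beta_0}[f]_a<\infty$ for every $a>0$. The function $U$ in the theorem is admissible, and so is any product of admissible functions. Below, $s\ge2$ is arbitrary. Constants may depend on $s$, on these suprema and on the quantities listed in Theorem~\ref{thm:cavity}, but not on $N$ or $\beta$.

Let $\la\cdot\ra_-$ be the Gibbs average on the first $N-1$ spins for the Hamiltonian $H_N(\sigma_1,\ldots,\sigma_{N-1},0)$. In this section we set
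\[
  x=\frac{(\sigma_1,\ldots,\sigma_{N-1})}{\sqrt N},\qquad J=(g_{jN})_{j<N},\qquad l=l_N=J\cdot x,\qquad r=\la l\ra_-.
\]
The vector $J$ is independent of $\la\cdot\ra_-$. Conditionally on $(g_{ij})_{i<j<N}$, both $r$ and, for each fixed $x$, the field $l$ are centered Gaussian with variance at most $S^2$. Define
\[
  w(y)=\sum_{m=-S}^Se^{Dm^2+m(\beta y+h)},\qquad B=\la w(l)\ra_-.
\]
The term $m=0$ equals one, so
\begin{equation}\label{eq:w}
  1\le w(y)\le Ce^{\beta_0S|y|},\qquad |w^{(j)}|\le(\beta_0S)^jw.
\end{equation}
In particular $w$ is admissible, $B\ge1$, and $\E B^s\le\E\la w(l)^s\ra_-\le C$. Summing over $\sigma_N$ gives the cavity identities
\begin{equation}\label{eq:cavity}
  \la f(x)\ra=\frac{\la f(x)w(l)\ra_-}{B},\qquad
  \beta\la\sigma_N\ra=\frac{\la w'(l)\ra_-}{B}=\Big\la\frac{w'(l)}{w(l)}\Big\ra,
\end{equation}
where $f$ is any function of $x$.

\begin{lemma}\label{lem:cavity-clt}
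For every admissible $f$, we have $\|\la f(l)\ra_--P_vf(r)\|_s\le CN^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\delta_-$ be the quantity \eqref{eq:delta} for $\la\cdot\ra_-$, with the same $(p,q)$ as before. Since $w\ge1$, applying \eqref{eq:cavity} to each replica gives $\la G\ra_-\le B^2\la G\ra$ for every function $G(x^1,x^2)\ge0$. Moreover, $|x^1|^2$ and $x^1\cdot x^2$ differ from $R_{1,1}$ and $R_{1,2}$ by at most $S^2/N$. Hence
\[
  \delta_-\le2B\,(\delta_N+S^2/N).
\]
By Cauchy-Schwarz and \eqref{eq:deltaN}, $\|\delta_-\|_s\le CN^{-1/2}$. Now apply Proposition~\ref{prop:projection} conditionally on $(g_{ij})_{i<j<N}$.
\end{proof}

For admissible $U$, define
\begin{equation}\label{eq:Phi}
  \Phi_U(y)=\frac{P_v(Uw)(y)}{P_vw(y)}=\sum_{m=-S}^S\pi_m(y)\,P_vU(y+m\beta v).
\end{equation}
The second equality follows by expanding $w$ and completing the square:
\[
  e^{m\beta u}\varphi_{y,v}(u)=e^{m\beta y+m^2\beta^2v/2}\,\varphi_{y+m\beta v,\,v}(u).
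\]
Thus $\int U\,d\nu_N=\Phi_U(\gamma_N)$. We have $|\pi_m'|\le2\beta_0S$ and $|m\beta v|\le\beta_0S^3$, so \eqref{eq:Phi} and \eqref{eq:growth} show that for every $a>0$,
\begin{equation}\label{eq:Phi-growth}
  |\Phi_U(y)|+|\Phi_U'(y)|\le C(a)\,e^{ay^2},\qquad y\in\R.
\end{equation}

\begin{proposition}\label{prop:ratio}
For every admissible $U$, we have $\|\la U(l)\ra-\Phi_U(r)\|_s\le CN^{-1/2}$.
\end{proposition}

\begin{proof}
By \eqref{eq:cavity} and the definition of $\Phi_U$,
\[
  B\big(\la U(l)\ra-\Phi_U(r)\big)
  =\big[\la(Uw)(l)\ra_--P_v(Uw)(r)\big]-\Phi_U(r)\big[\la w(l)\ra_--P_vw(r)\big].
\]
Both square brackets have $L^{2s}$ norm at most $CN^{-1/2}$ by Lemma~\ref{lem:cavity-clt}. Also $\|\Phi_U(r)\|_{2s}\le C$ by \eqref{eq:Phi-growth} and \eqref{eq:gauss}. Since $B\ge1$, the claim follows from Cauchy-Schwarz.
\end{proof}

To replace $r$ by $\gamma_N$, we apply this proposition to one particular test function.

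\begin{lemma}\label{lem:onsager}
We have $\|\gamma_N-r\|_s\le CN^{-1/2}$ and $\E e^{c\gamma_N^2}\le C$.
\end{lemma}

\begin{proof}
Let $V(y)=y-v\,w'(y)/w(y)$, so that $\gamma_N=\la V(l)\ra$ by \eqref{eq:cavity}. The function $w'/w$ and its derivatives are polynomials in the ratios $w^{(j)}/w$, which are bounded by \eqref{eq:w}. Hence $V$ is admissible and $|V(y)|\le|y|+C$. For $\xi\sim N(0,v)$, Gaussian integration by parts gives
\[
  P_v(Vw)(y)=\E\big[(y+\xi)w(y+\xi)-v\,w'(y+\xi)\big]=y\,P_vw(y).
\]
So $\Phi_V(y)=y$, and the first claim is Proposition~\ref{prop:ratio} for $V$. For the second, Jensen's inequality, \eqref{eq:cavity}, $B\ge1$ and \eqref{eq:w} give
\[
  e^{c\gamma_N^2}\le\la e^{cV(l)^2}\ra\le\la e^{cV(l)^2}w(l)\ra_-\le C\la e^{4cl^2}\ra_-.
\]
The expectation of the right side is bounded, by \eqref{eq:gauss} with $X=2l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
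By the mean value theorem and \eqref{eq:Phi-growth} with $a=c/(4k)$,
\[
  |\Phi_U(r)-\Phi_U(\gamma_N)|\le C\,|r-\gamma_N|\,\big(e^{ar^2}+e^{a\gamma_N^2}\big).
\]
By Lemma~\ref{lem:onsager} and \eqref{eq:gauss}, we have $\|r-\gamma_N\|_{4k}\le CN^{-1/2}$, and the last factor is bounded in $L^{4k}$. Cauchy-Schwarz and Proposition~\ref{prop:ratio} therefore give
\[
  \Big\|\la U(l)\ra-\int_\R U\,d\nu_N\Big\|_{2k}
  \le\|\la U(l)\ra-\Phi_U(r)\|_{2k}+\|\Phi_U(r)-\Phi_U(\gamma_N)\|_{2k}\le\frac C{\sqrt N}.
\]
Raising this to the power $2k$ completes the proof.
\end{proof}

\end{document}
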